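\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\cen}{cen}
\DeclareMathOperator{\tw}{tw}

\title{\textbf{How many hops does a graph neural network need\\ to identify connectivity?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-hop graph neural network (GNN) of Nikolentzos, Dasoulas and Vazirgiannis identifies connectivity once $k$ exceeds the diameter of a component, so that one neighborhood holds the whole component.
We prove that the diameter can be replaced by the Gromov hyperbolicity $\delta$.
With no change to the architecture, $k\geq 8\delta+4$ hops suffice, however large the component is, and nothing is assumed about the other components or about the graph with which the input is compared.
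For $k\geq 16\delta+6$ and a component of radius $r$, it is enough to use $O(1+r/k)$ layers.
Both bounds are optimal up to constant factors: $2\delta+2$ hops and $r/k$ layers can be necessary.
With more layers, $8\delta+4$ hops also determine the number of bridges.
As a consequence, we determine the required number of hops within a constant factor for every hereditary class of graphs and for every individual component of bounded treewidth.
\end{abstract}

\section{Introduction}

Molecules, road maps and social networks are naturally described by graphs, and graph neural networks (GNNs) are a common tool for learning from them.
A standard GNN passes messages along edges and is no stronger than the Weisfeiler--Lehman (WL) test~\cite{morris,xu}.
It therefore confuses a hexagon with two triangles, and misses a property as basic as connectivity.

Nikolentzos, Dasoulas and Vazirgiannis~\cite{ndv} responded with the $k$-hop GNN, in which each layer sweeps the neighborhood of radius $k$ of a node from the outside in.
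Their main theorem states that this model identifies triangle-freeness for $k\geq1$, bipartiteness when $2k+1$ is at least the length of a shortest odd cycle, and connectivity when $k$ exceeds the smallest diameter of a component.
The last condition is very demanding.
It makes $k$ linear in the number of nodes even for chains of small rings.

Later work has compared multi-hop models with the WL hierarchy~\cite{feng} and has treated finer forms of connectivity.
Shortest-path distances suffice to recognize bridges~\cite{biconn}, suitable subgraph GNNs also recognize cut nodes~\cite{biconn,swl}, and the two-dimensional WL algorithm recognizes separating pairs~\cite{kn}.
These models process all pairs of nodes, at any distance.
For bounded $k$, the closest result known to us is that of Chen, Zhang and Wang~\cite{chen}.
They show that a test which sees the isomorphism type of each $k$-hop subgraph decides isomorphism between graphs with no cycle longer than $2k+1$, under a separability assumption when $k\geq2$.
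There, both graphs are assumed to be connected, and long cycles are excluded even if they have many chords.

\textbf{Present Work.}
We show that layers can take the place of hops until $k$ reaches the order of the hyperbolicity $\delta$, which measures how far the metric of a graph is from that of a tree~\cite{gromov}.
This parameter is at most half the diameter, and it is bounded on many families with unbounded diameter and arbitrarily long cycles.
To our knowledge, no connectivity guarantee in terms of $\delta$ was known for the $k$-hop GNN, or even for the stronger test of~\cite{chen}.
We obtain the following results.
\begin{itemize}
\item For $k\geq 8\delta+4$, the representation of a node determines the size of its component. The $k$-hop GNN thus identifies connectivity as soon as one component is $\delta$-hyperbolic. It also counts the bridges of a connected $\delta$-hyperbolic graph.
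\item For a component of radius $r$ and $k\geq16\delta+6$, connectivity takes $O(1+r/k)$ layers. The number of hops and the number of layers are both optimal up to constant factors.
\item On a class closed under induced subgraphs, a constant number of hops suffices if and only if the induced cycles have bounded length.
\end{itemize}

Section~\ref{sec:prelim} recalls the model, and Section~\ref{sec:limits} gives the lower bounds.
Section~\ref{sec:main} states the main theorem and its consequences, and Section~\ref{sec:conclusion} lists what remains open.
The Appendix proves the main theorem.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Graphs are finite, simple and undirected, and $|G|$ is the number of nodes of $G$.
We write $d$ for the shortest-path distance, which is infinite between different components, and call a shortest path a \emph{geodesic}.
The ring $R_j(v)$ and the ball $B_j(v)$ consist of the nodes at distance exactly $j$ and at most $j$ from $v$.
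For $u\in R_j(v)$, the neighbors of $u$ in $R_{j-1}(v)$, $R_j(v)$ and $R_{j+1}(v)$ are its \emph{parents}, \emph{siblings} and \emph{children} relative to $v$.
The diameter of a set of nodes is measured in the whole graph.
A connected graph $C$ has radius $\rad(C)=\min_z\max_u d(z,u)$.
A \emph{bridge} is an edge that lies on no cycle.

A connected graph $C$ is \emph{$\delta$-hyperbolic} if all nodes $a,b,x,z$ satisfy
\begin{equation}\label{eq:four}
d(a,b)+d(x,z)\leq\max\{d(a,x)+d(b,z),\ d(a,z)+d(b,x)\}+2\delta .
\end{equation}
The least such $\delta$ is denoted by $\delta(C)$.
The number $2\delta(C)$ is an integer, and the triangle inequality gives $2\delta(C)\leq\diam(C)$.
If $x$ lies on a geodesic from $a$ to $b$, then \eqref{eq:four} becomes
\begin{equation}\label{eq:convex}
d(z,x)\leq\max\{d(z,a)-d(a,x),\ d(z,b)-d(b,x)\}+2\delta .
\end{equation}

\subsection{k-hop Graph Neural Networks}

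We use the architecture of~\cite{ndv}.
Each node $v$ has an input feature $h_v^{(0)}$ from a fixed finite set.
A module has the form
\[
\mathrm{UPDATE}(w,S)=\mathrm{MLP}\Bigl(\mathrm{MLP}_1(x_w)+\sum_{u\in S}\mathrm{MLP}_2(x_u)\Bigr),
\]
with separate multi-layer perceptrons for each layer, ring and type of update.
To compute $h_v^{(t+1)}$, set $x_u=h_u^{(t)}$ on $B_k(v)$ and process the rings $j=k,\dots,1$ in two steps each.
First, if $j<k$, every node of $R_j(v)$ is updated from its children.
Second, all nodes of $R_j(v)$ are updated simultaneously from their siblings.
An update from an empty set is skipped.
Finally, $h_v^{(t+1)}$ is obtained by updating the root $v$ from $R_1(v)$.
After $T$ layers, a READOUT function maps the multiset of all $h_v^{(T)}$ to the representation $h_G$.

\section{Limitations of the k-hop GNN Model}\label{sec:limits}

We use the notion of identification from~\cite{kriege,ndv}, stated for one graph at a time.

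\begin{definition}
A network \emph{identifies a property at $G$} if every graph $H$ with $|H|=|G|$ and $h_H=h_G$ has the property exactly when $G$ has it.
\end{definition}

In this section, input features are constant or depend only on the degree.
For a graph $C$ with a cycle, let $\lambda(C)$ be the least integer such that the cycles of at most that length span the cycle space over $\mathbb F_2$.
The first obstruction is the covering argument of Angluin~\cite{angluin}; see~\cite{binoculars} for covers that preserve neighborhood subgraphs.

\begin{lemma}\label{lem:cover}
If $C$ is connected and $2k+1<\lambda(C)$, then no $k$-hop GNN identifies connectivity at the disjoint union of two copies of $C$.
\end{lemma}
\begin{proof}
Choose $\sigma:E(C)\to\mathbb F_2$ that sums to $0$ on every cycle of length at most $2k+1$ and to $1$ on some cycle.
Let $H$ have node set $V(C)\times\mathbb F_2$, and join $(u,i)$ to $(v,i+\sigma(uv))$ for each edge $uv$.
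The cycle with sum $1$ makes $H$ connected.
The cycle space of the subgraph induced by $B_k(v)$ is spanned by the fundamental cycles of a breadth-first search tree, which have length at most $2k+1$.
Hence this subgraph lifts to two disjoint copies, namely the balls around $(v,0)$ and $(v,1)$.
Induction on $t$ gives $h_{(v,i)}^{(t)}=h_v^{(t)}$.
\end{proof}

\begin{theorem}\label{thm:lower}
The following hold for every choice of modules and READOUT.
\begin{enumerate}
\item For each integer $\delta\geq1$, there is a graph with $\delta$-hyperbolic components at which connectivity is not identified for any $k\leq2\delta+1$ and any $T$.
\item For all $k,T\geq1$, there is a graph with a $0$-hyperbolic component of radius $kT+1$ at which connectivity is not identified.
\item There is a connected $1$-hyperbolic graph at which the existence of a cut node is not identified for any $k$ and $T$.
\end{enumerate}
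\end{theorem}
\begin{proof}
(1) Compare two cycles of length $4\delta+2$ with one cycle of length $8\delta+4$.
Relative to any root in either graph, every node in rings $1,\dots,k-1$ has one child, and no node has a sibling.
By induction on the layers, all nodes have the same representation.
The shorter cycle has diameter $2\delta+1$.
Its hyperbolicity is an integer, since the three sums in~\eqref{eq:four} have equal parity in a bipartite graph, and so it is at most $\delta$.

(2) Let $N=2kT+2$. Compare the disjoint union of a path and a cycle, each on $N$ nodes, with a path on $2N$ nodes.
The vector $h_v^{(T)}$ depends only on the rooted subgraph induced by $B_{kT}(v)$ and its features.
In this respect, the $N$ nodes within distance $kT$ of an end of the long path match the nodes of the short path.
The other $N$ nodes match those of the cycle.

(3) Join a new node, the hub, to all nodes of two $5$-cycles, and do the same for one $10$-cycle.
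Similar examples appear in~\cite{biconn}.
Both graphs have diameter $2$, and only the first has a cut node.
In both, the hub has ten children with two siblings each.
For any other root, the first ring is a path of three nodes with the hub in the middle.
The second ring consists of seven children of the hub, five with two siblings and two with one sibling.
Each end of the path has a single child, which is of the latter kind.
By induction on the layers, the two hubs share one representation and the other twenty nodes share one representation.
\end{proof}

\section{k-hop Graph Neural Networks on Hyperbolic Graphs}\label{sec:main}

\subsection{Proposed Approach}

Regard the representations of the nodes as colors.
We first show that, in a $\delta$-hyperbolic component, some color class eventually has diameter at most $4\delta+1$.
A single neighborhood contains this class.
Every node then sends one unit of mass towards the class, and the total that arrives is the size of the component.

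The first step is modeled on the classical fact that a finite group of isometries of a hyperbolic space has an orbit of small diameter~\cite{bh}.
We borrow two standard tools: moving a farthest node towards a base point, as in Rips's contraction argument and in dismantling~\cite{bh,cop}, and the small diameter of centers~\cite{bh,chepoi}.
The classical proof does not apply directly, because color classes need not be orbits and the network does not see distances larger than $k$.
By Theorem~\ref{thm:lower}, it does not even see the isomorphism type of a ball.
We use a counting argument to split a widely spread class into two distant parts.
Nodes midway between the parts can recognize their position, and hyperbolicity forces all nodes of their color to lie closer to the base point.

\subsection{Example}

Consider a ladder with $m$ rungs, where $m$ is large.
Its four corners share a color and form two distant pairs.
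The distance to the corners spreads by $k$ steps per layer.
Only near the middle of the ladder is there a short geodesic along which this distance first rises and then falls, so the middle acquires colors of its own.
A ladder has no induced cycle longer than four and is therefore $1$-hyperbolic~\cite{wz}.
The theorem below applies to it with $k=12$ for every $m$.
In comparison, the diameter condition of~\cite{ndv} requires $k>m$, and the cycle condition of~\cite{chen} requires $k\geq m$.

\subsection{Expressive Power}

\begin{theorem}\label{thm:main}
For all $n,k,T$, there is a $k$-hop GNN with $T$ layers that has the following properties on graphs with at most $n$ nodes.
Let $C$ be a component of $G$, let $\delta=\delta(C)$, and suppose that
\begin{itemize}
\item[(a)] $k>\rad(C)$ and $T\geq3$, or
\item[(b)] $k\geq8\delta+4$ and $T\geq6\lceil\rad(C)/s\rceil+5$, where $s=\lfloor k/2\rfloor-4\delta-1$.
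\end{itemize}
Then:
\begin{enumerate}
\item If $v\in C$ and a node $v'$ of any graph satisfies $h_{v'}^{(T)}=h_v^{(T)}$, then the component of $v'$ has exactly $|C|$ nodes.
\item The network identifies connectivity at $G$.
\end{enumerate}
Moreover, if $G$ is connected, $k\geq8\delta(G)+4$ and $T\geq2n$, then:
\begin{enumerate}
\item[3.] Every graph $H$ with $h_H=h_G$ is connected and has as many bridges as $G$. In particular, the network identifies $2$-edge-connectivity at $G$.
\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Case (a) is elementary. It recovers the connectivity statement of~\cite{ndv}, using three layers, since the radius is at most the diameter.
Case (b) is the main result.
If $k\geq16\delta+6$, then $s\geq k/4$, and $6\lceil4\rad(C)/k\rceil+5$ layers suffice.
Theorem~\ref{thm:lower} shows that the bounds on hops and layers have the right order, and that bridges cannot be replaced by cut nodes.

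The bipartiteness condition of~\cite{ndv} is also met when all components are $\delta$-hyperbolic and $k\geq2\delta+1$.
Indeed, a shortest odd cycle, say of length $2j+1$, preserves distances.
Applying~\eqref{eq:four} to four nodes that cut it into arcs of lengths $\lceil j/2\rceil,\lfloor j/2\rfloor,\lceil j/2\rceil,\lfloor j/2\rfloor+1$ gives $j\leq2\delta+1$.
Thus $8\delta+4$ hops serve for all three properties studied there.

In two broad settings, Lemma~\ref{lem:cover} is the only obstruction up to a constant factor.
Take constant input features.
Let $k^*(C)$ be the least $k$ such that, for every $n$, some $k$-hop GNN identifies connectivity at all $n$-node graphs that have $C$ as a component.

\begin{corollary}\label{cor}
\leavevmode
\begin{enumerate}
\item Every connected graph $C$ with a cycle satisfies
\[
\lfloor\lambda(C)/2\rfloor\leq k^*(C)\leq8\tw(C)\lfloor\lambda(C)/2\rfloor+4,
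\]
where $\tw(C)$ is the treewidth of $C$.
\item Let $\mathcal C$ be a class closed under induced subgraphs. If its longest induced cycle has length $c\geq4$, then the maximum of $k^*$ over its connected members lies between $\lfloor c/2\rfloor$ and $4\lfloor c/2\rfloor+4$. If it has no induced cycle of length at least $4$, the maximum is at most $12$. If it has arbitrarily long induced cycles, $k^*$ is unbounded.
\end{enumerate}
\end{corollary}
\begin{proof}
The lower bounds follow from Lemma~\ref{lem:cover}, applied in part 2 to the cycles in $\mathcal C$.
Hamann and Wei{\ss}auer~\cite[Theorem 14]{hw} show that $C$ has a tree decomposition in which every bag lies in a connected set of at most $\tw(C)\lfloor\lambda(C)/2\rfloor+1$ nodes.
A graph with a tree decomposition whose bags have diameter at most $D$ is $D$-hyperbolic~\cite{chepoi}.
For $c\geq4$, a connected graph with no induced cycle longer than $c$ is $\frac12\lfloor c/2\rfloor$-hyperbolic~\cite{wz}.
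Theorem~\ref{thm:main} now gives the upper bounds.
\end{proof}

\subsection{Computational Complexity}

A layer sends $O(1)$ messages along each edge of each ball.
If $k>\diam(C)$, this amounts to $\Theta(|C|\,|E(C)|)$ messages on $C$ alone.
If the degree and the hyperbolicity are bounded, Theorem~\ref{thm:main} allows a constant $k$.
A layer then sends $O(n)$ messages, and connectivity takes $O(n(1+\rad(C)))$ messages in total.
As in~\cite{ndv}, the theorem asserts that suitable modules exist.
Their size may grow with $n$, and we make no claim about training.

\section{Conclusion}\label{sec:conclusion}

The number of hops that a $k$-hop GNN needs for connectivity is bounded linearly in the hyperbolicity of a component, while the radius affects only the depth.
Both dependencies are tight up to constant factors in the worst case.
We have not determined the best constant: for integers $\delta\geq1$, the worst-case threshold lies between $2\delta+2$ and $8\delta+4$.
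It also remains open to determine $k^*(C)$ for individual graphs of large treewidth and large hyperbolicity.

\section*{Appendix}
\subsection*{Proof of Theorem~\ref{thm:main}}

\paragraph*{What a layer records}

Let $\sim_1,\sim_2,\dots$ be equivalence relations on the nodes of a collection of graphs.
The classes of $\sim_t$ are the \emph{$t$-colors}, and a union of them is \emph{$t$-definable}.
Call the sequence \emph{admissible} if, for all $t\geq1$, the relation $u\sim_{t+1}u'$ implies the following.
\begin{itemize}
\item[(P1)] $u\sim_t u'$.
\item[(P2)] For each $j\leq k$, there is a bijection between the geodesics $y_0\dots y_j$ starting at $u$ and the geodesics $y'_0\dots y'_j$ starting at $u'$, such that $y_i\sim_t y'_i$ for all $i$. For $i<k$, the nodes $y_i$ and $y'_i$ also have equally many parents relative to $u$ and $u'$, respectively.
\item[(P3)] For each $j\leq k-1$, every $t$-color occurs equally often in $R_j(u)$ and $R_j(u')$.
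\end{itemize}
Admissibility is preserved by restriction to a union of components.

\begin{lemma}\label{lem:model}
For all $n$ and $k$, modules can be chosen for layers $1,2,\dots$ so that the relations $h_u^{(t)}=h_{u'}^{(t)}$ form an admissible sequence on the graphs with at most $n$ nodes.
For each $T$, READOUT can be chosen injective on the multisets that occur.
\end{lemma}
\begin{proof}
We use injective sum aggregation, as in~\cite{xu,ndv}.
Choose the modules in their order of execution.
Each receives finitely many inputs, and an MLP can interpolate any function on a finite set.
Let $\mathrm{MLP}_1$ and $\mathrm{MLP}_2$ be one-hot encodings on disjoint coordinates.
Let the outer MLP map the resulting sums injectively to values not used before.
A value then reveals the module that produced it and the input of that module.
A sum of one-hot encodings serves as READOUT.

This gives (P1), and $h_y^{(t)}$ reveals the degree of $y$ for $t\geq1$.
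During the computation of $h_u^{(t+1)}$, the final value of $x_y$ reveals $h_y^{(t)}$ and the number of siblings of $y$.
If $d(u,y)<k$, it also reveals the multiset of final values of the children of $y$, and hence the number $p(y)$ of its parents.
The geodesics from $u$ are the paths that move to a child at every step.
Matching children with equal values recursively proves (P2).

Give a geodesic $y_0\dots y_j$ from $u$ the weight $\prod_{i=1}^j1/p(y_i)$.
This is the probability of tracing it backwards from $y_j$ by choosing parents uniformly.
The geodesics to a fixed node therefore have total weight $1$.
For $j<k$, the bijection in (P2) preserves weights, which proves (P3).
\end{proof}

Our network consists of the first $T$ of these layers and this READOUT.
The remaining lemmas hold for every admissible sequence.

\begin{lemma}\label{lem:transport}
Let $t\geq1$ and $u\sim_{t+j}u'$.
\begin{enumerate}
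\item If $d(u,y)\leq jk$, then some $y'\sim_t y$ satisfies $d(u',y')\leq d(u,y)$.
\item If $A$ is $t$-definable and $d(u,A)\leq jk$, then $d(u',A)=d(u,A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), cut a geodesic from $u$ to $y$ into $j$ pieces of length at most $k$ and apply (P2) to each in turn.
For (2), apply (1) in both directions.
\end{proof}

We can already prove statement 1 of the theorem in case (a).
Choose $z\in C$ with $B_{\rad(C)}(z)=V(C)$.
By Lemma~\ref{lem:transport}, the component of $v'$ contains a node $z'\sim_2z$.
By (P2), no geodesic of length $\rad(C)+1$ starts at $z'$.
By (P3), the rings around $z$ and $z'$ up to distance $\rad(C)$ have equal sizes.
So the two components have equal sizes.

\paragraph*{Peaks}

From now on, $C$ is connected, $k\geq8\delta(C)+4$, and $s$ is as in (b).
The case $|C|=1$ is immediate, since representations reveal degrees, so assume $|C|>1$.
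Put
\[
\eta=2\delta(C),\qquad e=\eta+1,\qquad q=\lceil\rad(C)/s\rceil .
\]
These are integers, and
\begin{equation}\label{eq:param}
s\geq1,\qquad q\geq1,\qquad k\geq4\eta+2s+2 .
\end{equation}
Let $A$ be a set of nodes, let $L\geq2e$, and write $\ell=\lfloor L/2\rfloor$.
An \emph{$A$-peak of span $L$} is a geodesic
\[
y_{\ell-e},\dots,y_{L-\ell+e}\qquad\text{with}\qquad d(y_i,A)=\min\{i,L-i\}.
\]
Its first node is its \emph{foot}.
Whatever its span, a peak has length at most $2e+1\leq k$.

\begin{lemma}\label{lem:peak}
\leavevmode
\begin{enumerate}
\item In any connected graph, let $A$ be the union of nonempty sets $A_1,A_2$ at distance $L\geq2e$, and let $y_0\dots y_L$ be a shortest path between them. Then $d(y_i,A)=\min\{i,L-i\}$ for all $i$, so the path contains an $A$-peak of span $L$.
\item Let $A$ be $t$-definable and $\ell\leq jk$. If $y$ is the foot of an $A$-peak of span $L$, then so is every $y'\sim_{t+j+1}y$.
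\item Let $A\subseteq V(C)$, and let $y$ be the foot of an $A$-peak of span $L$ in $C$. Then $\diam(A)\geq L-2\eta$, and every $z\in C$ satisfies
\[
d(z,y)\leq\max_{a\in A}d(z,a)-(\ell-2\eta-1).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
In (1), the minimality of $L$ gives $d(y_i,A_1)=i$ and $d(y_i,A_2)=L-i$.
For (2), copy the peak by (P2) and apply Lemma~\ref{lem:transport}(2) to its nodes.

For (3), let $y^*$ be the last node of the peak, and put $w=y_\ell$ and $w^*=y_{L-\ell}$.
Let $a,a^*\in A$ be nearest to $y,y^*$, respectively.
Since $d(a,y)=\ell-e$, $d(y,w)=e$ and $d(w,A)=\ell$, the node $y$ lies on a geodesic from $a$ to $w$.
Likewise, $y^*$ lies on a geodesic from $w^*$ to $a^*$.
Write $f=d(z,\cdot)$.
Applying~\eqref{eq:convex} to the triples $(a,y,w)$, $(y,w,y^*)$ and $(w^*,y^*,a^*)$ gives
\begin{align*}
f(y)&\leq\max\{f(a)-(\ell-2\eta-1),\ f(w)-1\},\\
f(w)&\leq\max\{f(y)-1,\ f(y^*)-(L-2\ell)-1\},\\
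f(y^*)&\leq\max\{f(w^*)-1,\ f(a^*)-(\ell-2\eta-1)\}.
\end{align*}
If $f(w)\leq f(y)$, the first line gives the claimed bound on $f(y)$.
If $f(w)>f(y)$, the second line gives $f(y^*)\geq f(w)+(L-2\ell)+1>f(w^*)$, because $d(w,w^*)=L-2\ell$.
The third line then gives
\begin{equation}\label{eq:chain}
f(a^*)\geq f(w)+L-\ell-2\eta,
\end{equation}
which again implies the bound on $f(y)$.
Finally, for $z=a$ we have $f(w)=\ell>f(y)$, and~\eqref{eq:chain} reads $d(a,a^*)\geq L-2\eta$.
\end{proof}

\paragraph*{A color class of small diameter}

For a nonempty set $K$ in a connected graph, let $\cen(K)$ be the set of nodes that minimize $F_K(x)=\max_{a\in K}d(x,a)$.
In $C$, we have the familiar bound
\begin{equation}\label{eq:center}
\diam(\cen(K))\leq2\eta+1 .
\end{equation}
Otherwise, a geodesic between two minimizers would contain a node at distance at least $\eta+1$ from both, and~\eqref{eq:convex} would give that node a smaller value of $F_K$.

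\begin{lemma}\label{lem:small}
Restrict the colors to $C$, and let $t_0=3q+3$.
Some $t_0$-color $Z$ has diameter at most $2\eta+1$.
\end{lemma}
\begin{proof}
Fix $z$ with $B_{\rad(C)}(z)=V(C)$, and write $\rho(A)=\max_{a\in A}d(z,a)$.
Put $r=2\eta+s$ and $D=2r+1$.
By~\eqref{eq:param}, $D\leq k-1$.
We claim that every nonempty $t$-definable set $A$ satisfies one of the following.
\begin{itemize}
\item[(i)] Some nonempty $(t+1)$-definable set has diameter at most $D$.
\item[(ii)] For some $j\geq1$, some nonempty $(t+3j)$-definable set $A^*$ has $\rho(A^*)\leq\rho(A)-js$.
\end{itemize}

Write $\rho=\rho(A)$.
If $\rho\leq r$, then $A$ itself gives (i).
Otherwise, choose $u\in A$ with $d(z,u)=\rho$, and let $w$ be the node at distance $r$ from $u$ on a geodesic to $z$.
If the $(t+2)$-color of $w$ lies in $B_{\rho-s}(z)$, it gives (ii) with $j=1$.
We may therefore choose $x\sim_{t+2}w$ with $d(z,x)\geq\rho-s+1$.
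Put
\[
Q=A\cap B_{r+\eta+1}(x).
\]

For $b\in A\cap B_D(u)$, inequality~\eqref{eq:convex} along the geodesic from $u$ to $z$ gives
\[
d(b,w)\leq\max\{D-r,\ \rho-(\rho-r)\}+\eta=r+\eta+1 .
\]
Since $r+\eta+1\leq k-1$, property (P3) yields
\begin{equation}\label{eq:count}
|A\cap B_D(u)|\leq|A\cap B_{r+\eta+1}(w)|=|Q| .
\end{equation}
On the other hand, for $a,b\in Q$, inequality~\eqref{eq:four} gives
\begin{equation}\label{eq:tight}
d(a,b)\leq(r+\eta+1)+\rho+\eta-d(z,x)\leq r+2\eta+s=2r .
\end{equation}

Let $A'\subseteq A$ be the $(t+1)$-color of $u$, and let $A_1=A'\cap Q$.
By (P2), some node of $A'$ is at distance $r$ from $x$, so $A_1$ is nonempty.
Let $a\in A_1$.
By~\eqref{eq:tight}, $Q\subseteq A\cap B_D(a)$.
By (P3) and~\eqref{eq:count}, $|A\cap B_D(a)|=|A\cap B_D(u)|\leq|Q|$.
Hence
\[
A\cap B_D(a)=Q\qquad\text{for all }a\in A_1 .
\]

If $A_1=A'$, then $A'$ gives (i).
Otherwise, $L=d(A_1,A'\setminus A_1)\geq D+1$, and so $\ell=\lfloor L/2\rfloor\geq2\eta+s+1$.
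By Lemma~\ref{lem:peak}(1), there is an $A'$-peak of span $L$.
Let $j=\lceil\ell/k\rceil$, and let $A^*$ be the $(t+j+2)$-color of its foot.
This set is $(t+3j)$-definable.
By Lemma~\ref{lem:peak}(2), each of its nodes is the foot of an $A'$-peak of span $L$.
Lemma~\ref{lem:peak}(3) thus gives $\rho(A^*)\leq\rho-(\ell-2\eta-1)$.
If $j=1$, then $\ell-2\eta-1\geq s$.
If $j\geq2$, then $\ell-2\eta-1\geq(j-1)k-2\eta\geq2s(j-1)\geq js$.
This proves (ii) and the claim.

Start from $A=V(C)$ and $t=1$, and apply the claim repeatedly.
Since $\rho$ stays nonnegative, the values of $j$ sum to at most $q$.
We reach a nonempty $(3q+2)$-definable set $K$ of diameter at most $D$.
Let $\mu=\min F_K\leq D$.
The set $\cen(K)$ consists of the nodes $x$ with $|K\cap B_\mu(x)|=|K|$, so it is $t_0$-definable by (P3).
By~\eqref{eq:center}, any $t_0$-color inside it can be taken as $Z$.
\end{proof}

\paragraph*{Connectivity}

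The next lemma assumes nothing about the hyperbolicity or the radius of $C'$.

\begin{lemma}\label{lem:size}
Let $C'$ be connected, and suppose that $v\sim_{6q+5}v'$ for some $v\in C$ and $v'\in C'$.
Let $Z$ be as in Lemma~\ref{lem:small}, and let $Z'$ be the set of nodes of $C'$ with the same $t_0$-color.
Then $|Z'|=|Z|$ and $|C'|=|C|$.
\end{lemma}
\begin{proof}
Put $g=d(\cdot,Z\cup Z')$ and $\Delta=\diam(C)$.
By~\eqref{eq:param},
\begin{equation}\label{eq:diam}
\Delta\leq2qs\leq qk-4\eta-2 .
\end{equation}
Fix $a\in Z$.
Since $6q+5=t_0+3q+2$, Lemma~\ref{lem:transport} gives $a'\in Z'$ with $a'\sim_{t_0+2q+2}a$.
By the same lemma, every node of $B_{qk}(a')$ has a \emph{partner} in $C$ with the same $(t_0+q+2)$-color.
No node of $B_{qk}(a')$ has $g=\Delta+1$, because its partner would have the same value of $g$ by Lemma~\ref{lem:transport}(2).

\emph{Step 1: $Z'$ is small as well.}
Let $K'=Z'\cap B_{2\eta+1}(a')$.
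By (P3), $|K'|=|Z|$.
For $b'\in K'$, the ball $B_{k-1}(b')$ contains $K'$, since $4\eta+2\leq k-1$.
Applying (P3) to $b'$ and its partner shows that this ball contains at most $|Z|$ nodes of $Z'$.
It therefore contains no node of $Z'\setminus K'$.

Suppose that $Z'\neq K'$, and let $y_0\dots y_L$ be a shortest path from $K'$ to $Z'\setminus K'$.
Then $L\geq k\geq4\eta+4$, and Lemma~\ref{lem:peak}(1) applies.
By~\eqref{eq:diam}, each $y_i$ with $i\leq\Delta+1$ lies in $B_{qk}(a')$.
Hence $\ell=\lfloor L/2\rfloor\leq\Delta$, as otherwise $g(y_{\Delta+1})=\Delta+1$.
The foot $y_{\ell-e}$ thus has a partner.
By Lemma~\ref{lem:peak}(2), this partner is the foot of a $Z$-peak of span $L$ in $C$.
Lemma~\ref{lem:peak}(3) gives $\diam(Z)\geq2\eta+4$, a contradiction.
So $Z'=K'$.

It follows that $g\leq\Delta$ on $C'$.
Otherwise, some node of $C'$ would have $g=\Delta+1$, and it would lie in $B_{qk}(a')$ by~\eqref{eq:diam}.

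\emph{Step 2: counting the nodes.}
Call a path \emph{ascending} if $g$ increases by one at every step.
Such a path is a geodesic.
Let $\pi(y)$ be the number of neighbors of $y$ with a smaller value of $g$.
Give an ascending path $y_0\dots y_i$ the weight $\prod_{m=1}^i1/\pi(y_m)$.
Let $\omega(y)$ be the total weight of the ascending paths that start at $y$, including the path of length zero.
As in Lemma~\ref{lem:model}, the ascending paths from $Z\cup Z'$ to a fixed node have total weight $1$.
Therefore
\begin{equation}\label{eq:mass}
|C|=\sum_{y\in Z}\omega(y),\qquad |C'|=\sum_{y\in Z'}\omega(y).
\end{equation}

On $C\cup C'$, the $(t_0+q)$-color determines $g$ by Lemma~\ref{lem:transport}(2).
Hence the $t_1$-color determines $\pi$, where $t_1=t_0+q+1$.
We show by induction on $j$ that the $(t_1+j)$-color determines $\omega$ on the nodes with $g>\Delta-jk$.
For $j=0$, there are no such nodes.
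For $j\geq1$, write
\[
\omega(y)=\sum_{\operatorname{length}(P)<k}\operatorname{weight}(P)
+\sum_{\operatorname{length}(P)=k}\operatorname{weight}(P)\,\omega(\operatorname{end}(P)),
\]
where $P$ ranges over the ascending paths from $y$.
The ends in the second sum have $g>\Delta-(j-1)k$.
By the induction hypothesis, the bijections in (P2) preserve every term.

For $j=q$, we conclude that the $(t_0+2q+1)$-color determines $\omega$ everywhere.
Now $a\sim_{t_0+2q+2}a'$, and $Z$ and $Z'$ lie within distance $2\eta+1$ of $a$ and $a'$.
By (P3), the two sums in~\eqref{eq:mass} are equal.
\end{proof}

This proves statement 1 in case (b).
For statement 2, suppose that $h_H=h_G$.
Since READOUT is injective, $|H|=|G|$ and some node of $H$ has the representation of a node of $C$.
By statement 1, $H$ has a component with $|C|$ nodes.
Each of $G$ and $H$ is therefore connected exactly when $|C|=|G|$.

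\paragraph*{Bridges}

Let $G=C$ be connected, let $T\geq2n$, and suppose that $h_H=h_G$.
The two graphs have at most $2n$ nodes together.
So, restricted to these nodes, $\sim_t$ and $\sim_{t+1}$ coincide for some $t\leq2n$.
Call this relation $\sim$ and its classes colors.
Every color occurs equally often in $G$ and $H$.
The constant sequence $\sim,\sim,\dots$ is admissible.
In particular, a walk from a node can be copied, edge by edge and with the same colors, to any node of the same color.
Applied to this sequence, Lemma~\ref{lem:size} shows that $H$ is connected, and provides $Z$ in $G$ and $Z'$ in $H$ with $|Z|=|Z'|$.

Let $Y=\cen(Z)\cup\cen(Z')$.
For $j\leq2\eta+1$, whether $B_j(x)$ contains $|Z|$ nodes of $Z\cup Z'$ depends only on the color of $x$.
For $j=2\eta+1$, this holds at some node.
The least $j$ for which it holds at some node is thus the same in both graphs, and $Y$ is a union of colors.
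From now on let $g=d(\cdot,Y)$, and define ascending paths and $\pi$ with respect to this function.
Both $g$ and $\pi$ depend only on the color.
By~\eqref{eq:center} and Lemma~\ref{lem:peak}(3) for $G$, and then Lemma~\ref{lem:peak}(2) for $H$,
\begin{equation}\label{eq:nopeak}
\text{every $Y$-peak in $G$ or $H$ has span at most $4\eta+1$.}
\end{equation}

The graphs $G$ and $H$ have equally many edges with any given pair of end colors.
It therefore suffices to prove the following: if $uv$ is a bridge of either graph, then every edge $u'v'$ with $u'\sim u$ and $v'\sim v$ is a bridge.

\emph{Step 1: the position of the bridge.}
Let $m_u$ be the largest distance from $u$ to a node of $Z\cup Z'$ on its side of the bridge, or $-\infty$ if there is none.
Define $m_v$ likewise, and name the ends so that $m_u\geq m_v$.
Let $S$ be the side of $v$, and let $F$ be whichever of $F_Z,F_{Z'}$ belongs to this graph.
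If $m_u>m_v$, then $F(u)=m_u$ and $F\geq m_u+1$ on $S$, so $S$ avoids $Y$.
If $m_u=m_v$, then $F=m_u+1$ at $u$ and $v$, and $F$ is larger elsewhere, so $u$ and $v$ are the only nodes of $Y$ in this graph.
Put $\gamma=g-g(v)$.
In both cases,
\begin{equation}\label{eq:side}
\gamma(u)\leq0,\qquad \gamma(y)=d(v,y)\quad\text{for all }y\in S .
\end{equation}

Let $X$ be the color of $v$, taken in both graphs.
Let $U$ be the set of nodes reached from $X$ by ascending paths of positive length.
Thus $\gamma=0$ on $X$ and $\gamma>0$ on $U$.
Copying paths shows that $U$ is a union of colors.
By~\eqref{eq:side}, these are exactly the colors of $S\setminus\{v\}$.
Consequently, every neighbor of a node of $U$ lies in $X\cup U$.
Also, $u\notin U$, and every node of $X$ has exactly one neighbor outside $U$.

\emph{Step 2: a shortest path through $U$.}
Suppose that $u'v'$ lies on a cycle.
Follow the cycle from $v'$, starting away from $u'$.
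It enters $U$ at once and, since $u'\notin U$, leaves $U$ at a node of $X$ other than $v'$.
So some path joins two distinct nodes of $X$ and has a nonempty interior contained in $U$.
Let $y_0\dots y_L$ be a shortest such path, and let $\ell=\lfloor L/2\rfloor\geq1$.
We claim that
\[
\gamma(y_i)=\min\{i,L-i\}.
\]
The upper bound holds because $\gamma$ changes by at most one along an edge.
An interior node $y_i$ is reached from some $x\in X$ by an ascending path of length $\gamma(y_i)$.
By the minimality of $L$, we have $\gamma(y_i)\geq i$ if $x\neq y_L$, and $\gamma(y_i)\geq L-i$ if $x\neq y_0$.
This proves the claim.

\emph{Step 3: the path cannot be long.}
Suppose that $\ell\geq2e+1$.
The segment $y_{\ell-e}\dots y_{L-\ell+e}$ is then a geodesic.
Indeed, a shorter path between its ends would have length at most $2e$, and so $\gamma\geq\ell-2e>0$ along it.
It would avoid $X$ and stay in $U$, contradicting the minimality of $L$.
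The segment is thus a $Y$-peak of span $L+2g(v)\geq4\eta+6$, contrary to~\eqref{eq:nopeak}.

\emph{Step 4: the path cannot be short.}
Suppose that $\ell\leq2e$, so that $\ell<k$.
We have $d(y_0,y_{\ell+1})>\gamma(y_{\ell+1})$.
For $L=2$, this says that $y_2\neq y_0$.
For $L\geq3$, equality would give an ascending path from $y_0$ to $y_{\ell+1}$ of length at most $\ell$, contradicting the minimality of $L$.

If $L$ is odd, then $\gamma(y_{\ell+1})=\ell$, and so $y_0\dots y_{\ell+1}$ is a geodesic.
Copy it to $v$ by (P2).
The copy ascends for $\ell\geq1$ steps and hence ends in $S$.
Its last node is at distance $\ell+1$ from $v$ but has $\gamma=\ell$, contrary to~\eqref{eq:side}.

If $L$ is even, then $\gamma(y_{\ell+1})=\ell-1$, and $y_{\ell+1}$ is not a parent of $y_\ell$ relative to $y_0$.
Every such parent has $\gamma=\ell-1$, so $y_\ell$ has fewer than $\pi(y_\ell)$ parents.
Copy the ascending geodesic $y_0\dots y_\ell$ to $v$ by (P2).
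The copy ends at a node $y\in S\setminus\{v\}$ with fewer than $\pi(y)$ parents relative to $v$.
This again contradicts~\eqref{eq:side}.

Hence $u'v'$ is a bridge, which proves statement 3. \qed

\end{document}
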